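# Robustly Proper Scoring Rules for the Softmax Function with Applications to Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uncertainty estimates of a classifier can be verified by bounding the worst value of a proper scoring rule over a set of perturbed softmax inputs. This paper asks whether that worst-case score is itself proper. For negative log-likelihood and the Brier score it is not, and both can reward overconfidence. For boxes of logits, we prove without any regularity assumption that the only rules that remain proper are weighted versions of the AdaBoost.MR loss. For the dilates of an ellipsoid, a continuously differentiable strictly proper rule that remains proper exists if and only if an associated simplex has its circumcenter in its interior. The rule is then essentially unique and is a weighted version of the SAMME boosting loss. For a three-class linear classifier under $\ell_2$ perturbations, the condition is that the weight vectors form an acute triangle. With three or more classes, no strictly proper rule remains proper for all symmetric perturbation sets.

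## 1 INTRODUCTION

A multiclass classifier usually reports its uncertainty by passing $K$ logits through the softmax function. The report is judged by a proper scoring rule, meaning one whose expected value is smallest when the reported distribution is the true one. Wei et al. (2023) studied such scores in robustness verification. They used convex bounds on the softmax to certify the worst negative log-likelihood (NLL) or Brier score that an adversary can cause.

We ask whether the worst score is still a proper score. Let $s_y(x)=S(\operatorname{softmax}(x),y)$ be the score of logits $x$ when the label is $y$. If the logits can be perturbed within a set $Z$, the best possible certificate is

$$s^Z_y(x)=\sup_{z\in Z}s_y(x+z).\tag{1}$$

Changing the last-layer bias of a network translates $x$ and leaves $Z$ unchanged. So if $s^Z$ is improper, there are label distributions for which a truthful classifier can improve its expected certificate just by moving its bias. Tighter softmax bounds cannot remove this incentive, because (1) is already exact.

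We solve the problem for two kinds of perturbation set. Up to positive scaling and label-dependent additive constants, the strictly proper solutions must have the following forms:

$$\text{boxes: }\ S(p,y)=\sum_{j\ne y}c_{jy}\sqrt{\frac{p_j}{p_y}},\qquad\quad \text{ellipsoids: }\ S(p,y)=\frac{\alpha_y}{p_y}\prod_{j}p_j^{\alpha_j}.\tag{2}$$

Here $c_{jy}=c_{yj}\ge0$, and $\alpha$ is the circumcenter of the probability simplex in the norm dual to the ellipsoid.

Section 3 treats boxes, and also classifies the monotone rules that remain proper on cubes. Section 4 treats continuously differentiable rules on a class of round sets, which includes ellipsoids and $\ell_r$ balls with $1<r<\infty$. Section 5 gives consequences for linear classifiers and for verifiers that bound logit differences.

### 1.1 Related Work

The closest work computes or optimizes worst-case scores. Besides Wei et al. (2023), Emde et al. (2025) certify the top-label Brier score and train against calibration attacks. Gowal et al. (2019) train on worst-case NLL over interval bounds. Rezazadeh and Gholami Davoodi (2026) optimize linear functions of the softmax exactly over a box. To our knowledge, the rules for which (1) is proper have not been characterized before.

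Work on adversarial surrogate losses concerns consistency for the robust classification error (Bao et al., 2020), or existence and duality for robust risks. The exponential loss is a main tool in the binary duality theory of Frank and Niles-Weed (2024). Reid and Williamson (2010) and Sypherd et al. (2022) study losses when the label distribution is corrupted, whereas (1) corrupts the report. Masnadi-Shirazi and Vasconcelos (2015) study how margin losses shape probability estimates.

The rules in (2) are familiar from boosting. With equal weights they are the losses of AdaBoost.MR (Schapire and Singer, 1999) and SAMME (Zhu et al., 2009). For $K=2$ both become the exponential loss, whose population minimizer was identified by Friedman et al. (2000). It is elementary that a shift rescales an exponential, and this gives the easy direction of each theorem below. Our contribution is the converse directions.

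## 2 PRELIMINARIES

Let $K\ge2$. We write $\mathbf e_y$ for a standard basis vector, $\mathbf 1_B$ for the indicator vector of a set $B$ of classes, and $D_j=\partial/\partial x_j$.

A *rule* is a map $s:\mathbb R^K\to\mathbb R^K$ that is unchanged when a multiple of $\mathbf 1$ is added to its argument. It is *proper* if

$$\sum_y e^{x_y}s_y(x)\le\sum_y e^{x_y}s_y(x')\qquad\text{for all }x,x'.\tag{3}$$

It is *strictly proper* if, in addition, equality requires $x'-x\in\mathbb R\mathbf 1$. These are the usual definitions on the open probability simplex.

### 2.1 Basic Properties

The *potential* of a proper rule is $H(x)=\sum_y e^{x_y}s_y(x)$. As a function of $w=(e^{x_1},\dots,e^{x_K})$, it is concave and homogeneous of degree one, with supergradient $s(x)$ (Hendrickson and Buehler, 1971; Gneiting and Raftery, 2007). Hence $s$ is locally bounded and $H$ is locally Lipschitz. Wherever $H$ is differentiable, $s$ is continuous and

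$$D_yH=e^{x_y}s_y,\qquad \sum_yD_yH=H.\tag{4}$$

Define the matrix

$$A_{yj}=e^{x_y}D_js_y=D_jD_yH-\delta_{jy}D_yH=w_yw_j\frac{\partial^2H}{\partial w_y\,\partial w_j}.\tag{5}$$

It is symmetric and negative semidefinite. Its entries are distributions in general, and locally bounded functions when $s$ is locally Lipschitz.

For a compact set $Z$, let $h(\xi)=\max_{z\in Z}\xi\cdot z$ be its support function. Worst cases compose according to $(s^Z)^{Z'}=s^{Z+Z'}$.

### 2.2 Exponential Rules

For a probability vector $\alpha$ with at least two nonzero entries, define

$$E^\alpha_y(x)=\alpha_y\,e^{(\alpha-\mathbf e_y)\cdot x}.$$

The weighted AM–GM inequality gives

$$\sum_ye^{x_y}E_y^\alpha(x')=e^{\alpha\cdot x'}\sum_y\alpha_ye^{x_y-x'_y}\ge e^{\alpha\cdot x},$$

with equality exactly when $x-x'$ is constant on the support of $\alpha$. Thus $E^\alpha$ is proper, with potential $e^{\alpha\cdot x}$. A positive combination of these rules is strictly proper exactly when their supports form a connected hypergraph on all $K$ classes.

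The worst case of a single exponential rule is

$$(E^\alpha)^Z_y=e^{h(\alpha-\mathbf e_y)}E^\alpha_y.\tag{6}$$

We abbreviate $\alpha_B=\mathbf 1_B/|B|$ and $E^B=E^{\alpha_B}$. Throughout, $\kappa\in\mathbb R^K$ denotes a constant rule.

## 3 SCORING RULES FOR BOXES

Following Wei et al. (2023), suppose the logits are known to lie in a box $[l,u]$. We take its midpoint as the report, so that $Z=\prod_j[-\epsilon_j,\epsilon_j]$. A *cube* is a box with all $\epsilon_j=\epsilon$.

### 3.1 Standard Rules

**Negative Log-Likelihood.** Let $p=\operatorname{softmax}(x)$ and $\theta=1-e^{-2\epsilon}$. The worst NLL over a cube is

$$\log\Big(1+e^{2\epsilon}\sum_{j\ne y}e^{x_j-x_y}\Big)=2\epsilon+\log\frac{1-\theta p_y}{p_y}.$$

If the true distribution $q$ has full support, the expected value is minimized in the interior of the simplex. The Lagrange condition is

$$q_y\ \propto\ p_y(1-\theta p_y).$$

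The difference of the right sides for classes $y$ and $j$ is $(p_y-p_j)(1-\theta(p_y+p_j))$, so $p$ and $q$ rank the classes alike. For $\epsilon>0$ it follows that $q_y>q_j$ implies $p_y/p_j>q_y/q_j$. For example, at $\epsilon=1$ the best report for $q=(0.6,0.4)$ is approximately $(0.80,0.20)$.

**Brier Score.** Take $K=2$ and $q=(\frac12,\frac12)$. With $d=x_1-x_2$ and $\sigma$ the logistic sigmoid, the expected worst score is

$$\sigma(2\epsilon+d)^2+\sigma(2\epsilon-d)^2.$$

Since $(\sigma^2)''=2\sigma^2(1-\sigma)(2-3\sigma)$, the truthful report $d=0$ is a strict local *maximum* once $\epsilon>\frac12\log2$. At $\epsilon=1$ it scores about $1.55$, while a nearly certain prediction for the same fair coin scores about $1$.

### 3.2 Rules That Remain Proper

**Cubes.** Call a rule *monotone* if $s_y$ is nondecreasing in $x_j$ for all $j\ne y$. The worst case is then the corner used in interval training, with the true logit at its lower bound and the others at their upper bounds. Each $E^B$ is monotone, and moving to this corner multiplies it by $e^{2\epsilon(1-1/|B|)}$ for every label. Nonnegative combinations of the $E^B$ therefore remain proper on all cubes. They are the only monotone rules that do, up to constants.

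**Theorem 1.** *Let $s$ be a monotone rule and $\epsilon_0>0$. Then $s^Z$ is proper for all cubes with $0\le\epsilon<\epsilon_0$ if and only if*

$$s=\kappa+\sum_{|B|\ge2}c_BE^B,\qquad c_B\ge0.$$

Monotonicity is needed here. The three-class rule with potential $\sqrt{(w_1+w_2)w_3}$ is not monotone, and a cube simply multiplies it by $e^\epsilon$.

**General Boxes.** Consider the pairwise rule

$$s_y(x)=\kappa_y+\sum_{j\ne y}c_{jy}\,e^{(x_j-x_y)/2},\qquad c_{jy}=c_{yj}\ge0.\tag{7}$$

A box replaces $c_{jy}$ by $c_{jy}e^{(\epsilon_j+\epsilon_y)/2}$, which is again symmetric. So (7) remains proper on every box, and it remains strictly proper if it was so initially. The converse needs neither monotonicity nor continuity.

**Theorem 2.** *Let $s$ be any rule and $\epsilon_0>0$. Then $s^Z$ is proper for all boxes with $0\le\epsilon_j<\epsilon_0$ if and only if $s$ has the form (7).*

Proofs of the theorems are in Appendix A.

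## 4 SCORING RULES FOR ROUND SETS

The sums in Section 3 remain proper because all their terms are maximized at one corner. We now turn to sets without corners.

Only the orthogonal projection of $Z$ onto $V=\{x:\sum_jx_j=0\}$ matters. So let $Z\subset V$ be compact and convex, with $0$ in its interior relative to $V$. We write $s^t=s^{tZ}$ and call $s$ *$Z$-proper* if $s^t$ is proper for all $t\ge0$.

**Centers.** A probability vector $\alpha$ with at least two nonzero entries is a *center* if $h(\alpha-\mathbf e_y)$ has the same value for all $y$ in its support. In other words, $\alpha$ lies in the relative interior of a face of the simplex and is equidistant from the vertices of that face. By (6), $E^\alpha$ is then $Z$-proper.

Let $\mathcal C$ be the set of centers. We call $Z$ *round* if $\mathcal C$ is finite and every boundary point of $Z$ has a unique supporting hyperplane in $V$.

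**Examples.** An ellipsoid centered at $0$ is round. Its support function is a Euclidean norm, so each face has exactly one equidistant point in its affine hull.

The projected $\ell_r$ ball is round for $1<r<\infty$. Its support function is the dual norm $\|\cdot\|_{r'}$, whose strict convexity gives unique supporting hyperplanes. Moreover,

$$\|\alpha-\mathbf e_y\|_{r'}^{r'}-\|\alpha\|_{r'}^{r'}=(1-\alpha_y)^{r'}-\alpha_y^{r'}.$$

The right side is strictly decreasing in $\alpha_y$, so the centers are the vectors $\alpha_B$ with $|B|\ge2$.

**Classification.** Exponential rules with disjoint supports can be added, since each label then involves at most one of them. This gives the $Z$-proper rules

$$s=\kappa+\sum_{\alpha\in\mathcal C}c_\alpha E^\alpha,\qquad c_\alpha\ge0,\quad\text{the }\alpha\text{ with }c_\alpha>0\text{ having disjoint supports}.\tag{8}$$

**Theorem 3.** *Let $Z$ be round. A continuously differentiable rule is $Z$-proper if and only if it has the form (8). It is also strictly proper if and only if it equals $\kappa+cE^\alpha$, where $c>0$ and $\alpha$ is a center with full support.*

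In particular, for every $\ell_r$ ball with $1<r<\infty$, the SAMME loss is the only continuously differentiable strictly proper solution, up to scaling and constants. At $r=\infty$, Theorem 1 gives a cone of solutions of dimension $2^K-K-1$.

The proof first shows that properness prevents kinks in $s^t$, which forces each $s_y$ to be quasiconcave. At large radii the worst case is also nearly quasiconvex, so it locally resembles (8). We follow one exponential term along a ray and use the concavity of the potential to make this resemblance exact.

## 5 APPLICATIONS TO VERIFICATION

### 5.1 Linear Classifiers

Consider logits $W\zeta+b$ with input $\zeta\in\mathbb R^n$, and suppose that the rows $W_1,\dots,W_K$ are affinely independent. The unit $\ell_2$ ball of input perturbations gives an ellipsoid in $V$ with

$$h(\alpha-\mathbf e_y)=\Big\|\sum_j\alpha_jW_j-W_y\Big\|_2 .$$

Theorem 3 then reads as follows.

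**Corollary 1.** *There is a continuously differentiable strictly proper rule whose worst case is proper at every $\ell_2$ radius if and only if the circumcenter of $W_1,\dots,W_K$ lies in the relative interior of their convex hull. The rules are then $\kappa+cE^\alpha$ with $c>0$, where $\alpha$ gives the barycentric coordinates of the circumcenter. For $K=3$, the condition is that the weight vectors form an acute triangle.*

For $K=2$, the exponential loss remains proper on every compact set $Z=-Z$. No such universal rule exists with more classes, even for linear classifiers under $\ell_\infty$ perturbations.

**Corollary 2.** *For $K\ge3$, no strictly proper rule remains proper on all sets $Z=W[-1,1]^n$, where $n$ and $W\in\mathbb R^{K\times n}$ are arbitrary.*

*Proof.* These sets include all boxes, so such a rule has the form (7) and is smooth. Euclidean balls are Hausdorff limits of these sets, and (3) passes to the limit. Theorem 3 then forces the form $\kappa+cE^{\{1,\dots,K\}}$ with $c>0$. This is incompatible with (7), because distinct exponentials are linearly independent. ∎

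### 5.2 Certificates from Difference Bounds

Properness can be recovered by giving up exactness. A trivial example on a cube is the midpoint NLL plus $2\epsilon$, but that bound does not vanish even for very large correct margins. The pairwise rule gives one that does.

Suppose a verifier supplies bounds $d_{jy}=d_{yj}\ge\sup_{z\in Z}|z_j-z_y|$ that do not depend on the last-layer bias. Then

$$\bar s_y(x)=\sum_{j\ne y}e^{(x_j-x_y+d_{jy})/2}$$

bounds the worst case of the unweighted pairwise rule $s$. It has the form (7), so it is strictly proper for any bounded $Z$. On a box it is exact with $d_{jy}=\epsilon_j+\epsilon_y$. It also certifies NLL, since

$$-\log p_y\le\log(1+s_y^2)\le s_y.$$

By Theorem 2, only rules of the form (7) admit a certificate that is both proper and exact on all boxes.

## 6 CONCLUSION

Requiring the worst-case score to be proper singles out two multiclass boosting losses, and the geometry of the perturbation set determines which one applies. The result for boxes needs no regularity and only small widths. The result for round sets assumes continuous differentiability, finitely many centers, and properness at all radii. We do not know whether these assumptions can be weakened. We also leave open the non-monotone rules on cubes, and ensembles that average probabilities. Ensembles that average logits have a single softmax and are covered by our results.

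## A PROOFS

Sufficiency was shown before each theorem, and the last sentence of Theorem 3 follows from (8) and Section 2.2. It remains to prove necessity.

### A.1 Two Lemmas

**Lemma 1.** *Let $s\le s'$ be proper rules with potentials $H$ and $H'$. Then $F=H'-H$ satisfies*

$$F(0)\min_je^{x_j}\le F(x)\le F(0)\max_je^{x_j}.$$

*Proof.* The function $F$ is locally Lipschitz, and $D_yF\ge0$ almost everywhere by (4). So it is nondecreasing in each coordinate. Also $F(r\mathbf 1)=e^rF(0)$. Compare $x$ with $(\min_jx_j)\mathbf 1$ and $(\max_jx_j)\mathbf 1$. ∎

The next lemma uses the standard algebraic method for differential equations with constant coefficients.

**Lemma 2.** *Suppose a continuous function $H$ on $\mathbb R^K$ satisfies, as a distribution,*

$$\sum_jD_jH=H,\qquad (D_j-D_k)D_jD_kH=0\quad\text{for all }j,k.$$

*Then $H=\sum_{B\ne\emptyset}c_Be^{\alpha_B\cdot x}$ for real constants $c_B$.*

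*Proof.* Let $I\subset\mathbb C[\xi_1,\dots,\xi_K]$ be the ideal generated by $\sum_j\xi_j-1$ and all $\xi_j\xi_k(\xi_j-\xi_k)$. At a common zero, the nonzero coordinates are equal and sum to one. So the zeros are the points $\alpha_B$.

At $\alpha_B$, the gradients of the generators include nonzero multiples of $\mathbf 1$, of $\mathbf e_j-\mathbf e_k$ for distinct $j,k\in B$, and of $\mathbf e_k$ for $k\notin B$. These span $\mathbb C^K$. Every zero is therefore simple, so $I$ is radical and contains every polynomial that vanishes at all the $\alpha_B$.

Choose real polynomials $P_B$ equal to $1$ at $\alpha_B$ and to $0$ at the other zeros. Then $I$ contains $1-\sum_BP_B$ and each $(\xi_j-\alpha_{B,j})P_B$. Hence $H=\sum_BH_B$, where $H_B=P_B(D)H$ satisfies $\nabla H_B=\alpha_BH_B$. So $H_B$ is a multiple of $e^{\alpha_B\cdot x}$. ∎

If this $H$ is the potential of a proper rule $s$, then (4) gives $s=\kappa+\sum_{|B|\ge2}c_BE^B$, with the singletons contributing $\kappa$. For $j\ne y$,

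$$A_{yj}=\sum_{B\ni j,y}\frac{c_B}{|B|^2}\,e^{\alpha_B\cdot x}.\tag{9}$$

### A.2 Proof of Theorem 1

Monotonicity and shift invariance give $s^Z_y(x)=s_y(x-2\epsilon\mathbf e_y)$. The $(y,j)$ entry of the matrix (5) for $s^Z$ is therefore $e^{2\epsilon}A_{yj}(x-2\epsilon\mathbf e_y)$. Both this matrix and $A$ are symmetric, so

$$A_{yj}(x-2\epsilon\mathbf e_y)=A_{yj}(x-2\epsilon\mathbf e_j).$$

Differentiating this identity of distributions at $\epsilon=0^+$ gives $(D_y-D_j)D_yD_jH=0$. Lemma 2 applies.

To find the signs, fix $B$ and distinct $j,y\in B$. Monotonicity gives $A_{yj}\ge0$. In (9), send the coordinates outside $B$ to $-\infty$, set $x_j=x_y=-r$, and set the remaining coordinates to $0$. This yields

$$\sum_{\{j,y\}\subseteq B'\subseteq B}\frac{c_{B'}}{|B'|^2}\,e^{-2r/|B'|}\ge0.$$

Multiplying by $e^{2r/|B|}$ and letting $r\to\infty$ gives $c_B\ge0$. ∎

### A.3 Proof of Theorem 2

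**Locally Lipschitz Rules.** Suppose first that $s$ is locally Lipschitz. Fix $j$, take $Z=[-\epsilon,\epsilon]\mathbf e_j$, and let $H^Z$ be the potential of $s^Z$.

As $\epsilon\downarrow0$, the quotients $(s^Z_y-s_y)/\epsilon$ are locally uniformly bounded and converge almost everywhere to $|D_js_y|$. Hence $(H^Z-H)/\epsilon$ converges in $L^1_{\rm loc}$ to a function $G$, and (4) gives

$$D_yG=|A_{yj}|\qquad\text{for all }y.$$

Take $y\ne j$. Since $A_{jj}\le0$, commuting distributional derivatives gives

$$D_j|A_{yj}|=D_yD_jG=-D_yA_{jj}=-D_y(D_j^2-D_j)H=A_{yj}-D_jA_{yj}.$$

With $A_{yj}^+=\max(A_{yj},0)$, this says

$$2D_jA_{yj}^+=A_{yj}.\tag{10}$$

On almost every line parallel to $\mathbf e_j$, the function $A^+_{yj}$ therefore has a locally absolutely continuous representative. Its derivative vanishes almost everywhere on its zero set. By (10), the set $\{A_{yj}<0\}$ has measure zero.

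Thus $A_{yj}\ge0$ and $D_jA_{yj}=\frac12A_{yj}$. Exchanging $j$ and $y$ gives $D_yA_{yj}=\frac12A_{yj}$, so Lemma 2 applies. In (9), $D_j$ multiplies the term indexed by $B$ by $1/|B|$. Linear independence forces $c_B=0$ for $|B|\ge3$, and $A_{yj}\ge0$ gives $c_{\{j,y\}}\ge0$. This is (7).

**Arbitrary Rules.** In this paragraph, $s^t$ denotes the worst case over the cube of half-width $t<\epsilon_0$, and $H^t$ its potential. The nondecreasing function $t\mapsto H^t(0)$ is differentiable almost everywhere. Fix a point $t$ of differentiability.

For all sufficiently small $\delta=\|x'-x\|_\infty$, Lemma 1 gives

$$e^{x_y}\big(s^t_y(x')-s^t_y(x)\big)\le e^{x_y}\big(s^{t+\delta}_y(x)-s^t_y(x)\big)\le H^{t+\delta}(x)-H^t(x)\le C_t\,\delta\max_je^{x_j}.$$

So $s^t$ is locally Lipschitz. It satisfies the hypothesis of the theorem with $\epsilon_0-t$ in place of $\epsilon_0$, and therefore has the form (7).

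Let $t\downarrow0$ through such points. Then $H^t\to H$ on the dense set where $s$ is continuous. The potentials of the rules (7) form a closed cone in a finite-dimensional space of continuous functions. Convergence on a dense set implies convergence of their coefficients, so the continuous function $H$ belongs to this cone. In particular $H$ is smooth, and (4) gives (7) everywhere. ∎

### A.4 Proof of Theorem 3

We use the following consequence of unique supporting hyperplanes.

> **(∗)** Let $z_i\to z$ in $Z$ and $t_i\to\infty$. Let $v\in V$ be arbitrary if $z$ is interior, and otherwise let $\xi\cdot v<0$, where $\xi$ is an outer normal at $z$. Then $z_i+v/t_i\in Z$ for all large $i$.

Indeed, $z+\delta v$ is interior to $Z$ for some $\delta>0$. So $z_i+\delta v\in Z$ for large $i$, and (∗) follows by convexity.

The next lemma is analogous to the Bunt–Motzkin theorem that a closed set with unique Euclidean nearest points is convex. Its middle step adapts the method of characteristics for $\partial_tu=h(\nabla u)$.

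**Lemma 3.** *Let $s$ be continuously differentiable and $Z$-proper. Then every $s^t_y$ is locally Lipschitz, differentiable and quasiconcave. Moreover, if $\xi=\nabla s_y(x_0)\ne0$, then*

$$\xi\cdot(x-x_0)\le0\quad\Longrightarrow\quad s_y(x)\le s_y(x_0).\tag{11}$$

*Proof. Differentiability.* The local Lipschitz property passes from $s$ to $s^t$. Let $\Xi_y$ be the set of gradients of $s_y$ at its maximizers over $x+tZ$. By the theorem of Danskin (1967), the one-sided derivative of $s^t_y$ at $x$ in direction $v$ is $\max_{\eta\in\Xi_y}\eta\cdot v$.

Applying (3) to $s^t$ at both $x$ and $x'$ gives

$$0\le\sum_ye^{x_y}\big(s^t_y(x')-s^t_y(x)\big)\le\sum_y\big(e^{x_y}-e^{x'_y}\big)\big(s^t_y(x')-s^t_y(x)\big)=O(\|x'-x\|^2).$$

Hence $\sum_ye^{x_y}\max_{\eta\in\Xi_y}\eta\cdot v=0$ for every $v$. Adding the identities for $v$ and $-v$ shows that each $\Xi_y$ is a single point. So $s^t_y$ has linear directional derivatives. Being locally Lipschitz, it is differentiable.

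*Proof of (11).* Define the continuous function

$$m(t)=\min_{z\in Z}s^t_y(x_0-tz).$$

Each set $x_0-tz+tZ$ contains $x_0$, so $m(t)\ge m(0)=s_y(x_0)$.

Fix $t$ and a minimizing point $x=x_0-tz$. Put $\eta=\nabla s^t_y(x)$ and choose $z'\in Z$ with $\eta\cdot z'=h(\eta)$. By convexity, $x-\delta z'\in x_0-(t+\delta)Z$, so

$$m(t+\delta)\le\max_{z''\in Z}s^t_y\big(x+\delta(z''-z')\big)=m(t)+o(\delta).$$

A continuous function whose upper right derivative is nowhere positive is nonincreasing. Thus $m$ is constant.

For every $t>0$ there is consequently a point $z_t\in Z$ such that $x_0$ maximizes $s_y$ over $x_0+t(Z-z_t)$. The first-order condition makes $\xi$ an outer normal at $z_t$. Take $t_i\to\infty$ with $z_{t_i}$ convergent, so that $\xi$ is also an outer normal at the limit. By (∗), any point $x_0+v$ with $v\in V$ and $\xi\cdot v<0$ lies in $x_0+t_i(Z-z_{t_i})$ for large $i$. Continuity and shift invariance give (11).

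*Quasiconcavity.* Suppose $s_y$ falls below $\min(s_y(x'),s_y(x''))$ somewhere on the segment $[x',x'']$. By the mean value theorem, the segment contains a point $x_0$ at which $s_y$ is below this minimum and has positive derivative along $x''-x'$. Then (11) gives $s_y(x')\le s_y(x_0)$, a contradiction.

So $s_y$ is quasiconcave. The superlevel sets of $s^t_y$ are Minkowski sums of those of $s_y$ with $-tZ$, and are also convex. ∎

**Lemma 4.** *Let $f$ be a locally Lipschitz $Z$-proper rule whose components are both quasiconvex and quasiconcave. Then $f$ has the form (8).*

*Proof.* A nontrivial sublevel set of $f_y$ is closed and convex with convex complement, so it is a half-space. Nested half-spaces are parallel. Hence

$$f_y(x)=\varphi_y(n_y\cdot x),\qquad n_y\in V,\quad h(n_y)=1,$$

with $\varphi_y$ nondecreasing and locally Lipschitz.

Put $\psi_y=\varphi_y'$ and $L_y(x,t)=n_y\cdot x+t$. Then $f^t_y=\varphi_y(L_y)$, and symmetry of (5) for $f^t$ gives

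$$n_{yj}\,\psi_y(L_y)=e^{x_j-x_y}\,n_{jy}\,\psi_j(L_j)\qquad\text{a.e. on }\mathbb R^K\times(0,\infty).\tag{12}$$

Let $Y$ be the set of labels whose components are nonconstant. Call $j\ne y$ a *neighbor* of $y\in Y$ if $n_{yj}\ne0$. By (12), $j$ then belongs to $Y$ and has $y$ as a neighbor. Every $y\in Y$ has a neighbor, because $n_y$ is nonzero and its entries sum to zero.

Let $j$ and $y$ be neighbors. If $n_j=n_y$, differentiate (12) as a distribution along a direction in $(x,t)$ that fixes $L_y$ and changes $x_j-x_y$. This forces both sides of (12) to vanish, a contradiction. So $L_j$ and $L_y$ are linearly independent.

Now differentiate along a direction that fixes $L_j$ and increases $L_y$ at unit rate. This gives $\psi_y'=\mu_y\psi_y$ on $\mathbb R$ for a constant $\mu_y$. Hence $\psi_y(r)=k_ye^{\mu_yr}$ with $k_y>0$.

Comparing exponents in (12) shows that $\mu=\mu_y$ and $\alpha=\mathbf e_y+\mu_yn_y$ are constant on each connected component $B$ of the neighbor graph. Since $|B|\ge2$, we have $\mu\ne0$ and

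$$n_y=(\alpha-\mathbf e_y)/\mu\qquad(y\in B).$$

By the definition of neighbors, the support of $\alpha$ is $B$. Comparing coefficients in (12) gives $k_y\alpha_j=k_j\alpha_y$, so $\alpha_y/k_y$ is constant on $B$. The entries of $\alpha$ sum to one, so they are positive on $B$.

Finally, $A_{yy}\le0$ gives $(\alpha_y-1)/\mu\le0$, so $\mu>0$. Thus $h(\alpha-\mathbf e_y)=\mu$ for all $y\in B$, and $\alpha$ is a center. Integrating $\psi_y$ gives $f_y=\kappa_y+cE^\alpha_y$ on $B$, with $c=k_y/(\mu\alpha_y)$. Different components $B$ are disjoint, which proves (8). ∎

To examine a rule near an arbitrary point $a\in\mathbb R^K$, define

$$(\tau_af)_y(x)=e^{a_y}f_y(x+a).$$

This operation preserves properness and commutes with taking worst cases. It satisfies $\tau_v\tau_a=\tau_{a+v}$ and $\tau_aE^\beta=e^{\beta\cdot a}E^\beta$.

For a continuous rule that is not constant on $Q=[-1,1]^K$, define the normalization

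$$[f]=\frac{f-f(0)}{\max_{x\in Q}\|f(x)-f(0)\|_\infty}.$$

Let $\mathcal M$ be the set of normalizations of the nonconstant rules (8). We fix a metric for locally uniform convergence of continuous rules.

**Lemma 5.** *Let $s$ be nonconstant, continuously differentiable and $Z$-proper. Then $[\tau_as^t]$ is defined for all $a$ and all $t\ge0$. For any points $a_i$ and any $t_i\to\infty$, a subsequence of $[\tau_{a_i}s^{t_i}]$ converges to an element of $\mathcal M$.*

*Proof.* Choose $y$ and $x_0$ with $\nabla s_y(x_0)\ne0$. By (11), $s_y\le s_y(x_0)$ on a half-space, which contains a translate of $tZ$. Also $s_y>s_y(x_0)$ somewhere. Hence $s^t$ is nonconstant.

Let $g=\tau_as^t$. Apply Lemma 1 to $g\le g^\delta$, divide by $\delta$, and let $\delta\downarrow0$. Since $g$ is differentiable, we obtain

$$G(0)\min_je^{x_j}\le G(x)\le G(0)\max_je^{x_j},\qquad G(x)=\sum_ye^{x_y}h(\nabla g_y(x)).\tag{13}$$

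On $V$, the function $h$ is bounded above and below by positive multiples of the Euclidean norm. As $g$ is nonconstant, $G(0)>0$.

The lower bound in (13) gives $\sum_{y,j}|D_jg_y|\ge\gamma G(0)$ on $Q$, where $\gamma>0$ depends only on $K$ and $Z$. Each $g_y$ is quasiconcave, so its variation on a segment is at most twice its oscillation there. Integrating along coordinate segments of $Q$ gives

$$\max_{x\in Q}\|g(x)-g(0)\|_\infty\ge\gamma'G(0),$$

with $\gamma'>0$ independent of $a$ and $t$. So $[g]$ is defined. By the upper bound in (13), the rules $[g]$ are uniformly Lipschitz on each compact set.

The Arzelà–Ascoli theorem now gives a subsequential limit $f=[f]$. It is locally Lipschitz and $Z$-proper, and its components are quasiconcave. By Lemma 4, it remains to show that they are quasiconvex.

Write $[\tau_{a_i}s^{t_i}]=(g_i)^{t_i}$, where $g_i$ is a positive multiple of $\tau_{a_i}s$ plus a constant rule. Fix $x$ and $y$. Let $x+t_iz_i$ maximize $(g_i)_y$ over $x+t_iZ$, and pass to a subsequence on which $z_i$ converges.

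By (∗), for every $v$ in some open half-space bounded by a hyperplane through $0$, the point $x+t_iz_i$ lies in $x-v+t_iZ$ for large $i$. Hence $f_y(x-v)\ge f_y(x)$ on that half-space and on its closure. If $x\in[x',x'']$, the closure contains $x-x'$ or $x-x''$. So $f_y(x)\le\max(f_y(x'),f_y(x''))$, as required. ∎

*Proof of Theorem 3.* Let $s$ be nonconstant, continuously differentiable and $Z$-proper. By Lemma 5, choose $t_i\to\infty$ with $[s^{t_i}]\to f\in\mathcal M$. Let $\alpha$ be a center with a positive coefficient in $f$, and let $B$ be its support. Fix $y\in B$ and any $v\in\mathbb R^K$ satisfying

$$(\alpha-\mathbf e_j)\cdot v>0\qquad\text{for all }j\in\{y\}\cup B^c.\tag{14}$$

Such vectors exist, for example $v=\mathbf 1_{B\setminus\{y\}}$.

**Step 1: Growth along a ray.** Parametrize $\mathcal M$ by the coefficient vectors in (8), scaled so that $\sum_\beta c_\beta=1$. The parameter set is compact because $\mathcal C$ is finite. The parametrization is continuous, and it is injective by linear independence of exponentials. So $c_\alpha$ is a continuous function on $\mathcal M$. Choose a closed ball $\mathcal U$ of positive radius about $[E^\alpha]$ such that $c_\alpha\ge\frac12$ on $\mathcal U\cap\mathcal M$.

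When $c_\alpha>0$, every other center $\beta$ with $c_\beta>0$ is supported outside $B$. For these centers, (14) gives $\beta\cdot v<\alpha\cdot v$. Since $\tau_v$ multiplies $c_\beta$ by $e^{\beta\cdot v}$, we may replace $v$ by a large positive multiple so that

$$[\tau_vg]\in\operatorname{int}\mathcal U,\qquad 0<g_y(v)-g_y(0)<g_y(2v)-g_y(v)\tag{15}$$

for $g=f$ and for all $g\in\mathcal U\cap\mathcal M$. The two inequalities hold because $g_y$ is a constant plus a positive multiple of $e^{(\alpha-\mathbf e_y)\cdot x}$.

The conditions (15) are open in $g$. For all sufficiently large $t$, they therefore hold for every $g=[\tau_as^t]$ that lies in $\mathcal U$. Otherwise, Lemma 5 would give a sequence of violations converging to a point of $\mathcal U\cap\mathcal M$.

Fix a sufficiently large $t=t_i$. Since $[\tau_vs^{t_i}]\to[\tau_vf]$, we may assume $[\tau_vs^t]\in\mathcal U$. Induction using (15) shows that $[\tau_{kv}s^t]\in\mathcal U$ for all integers $k\ge1$. It also shows that the increments of the sequence $s^t_y(kv)$ are positive and increasing. Hence $s^t_y(kv)\to\infty$.

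**Step 2: The direction of the gradient.** By Step 1, there are points $z_k\in Z$ with $s_y(kv+tz_k)\to\infty$. In particular $s_y$ is nonconstant. At any $x$ with $\nabla s_y(x)\ne0$, (11) gives

$$\nabla s_y(x)\cdot(kv+tz_k-x)>0$$

for large $k$. Dividing by $k$ shows that $\nabla s_y(x)\cdot v\ge0$.

This holds for every $x$ and every $v$ satisfying (14). The cone (14) is nonempty, so its closure is given by the corresponding weak inequalities. Farkas' lemma yields, for each $y\in B$,

$$\nabla s_y(x)=\sum_{j\in\{y\}\cup B^c}\lambda_{yj}(x)\,(\alpha-\mathbf e_j),\qquad\lambda_{yj}(x)\ge0.$$

Now $(\alpha-\mathbf e_j)\cdot\mathbf 1_B$ equals $0$ for $j\in B$ and $1$ for $j\notin B$. Since $A$ is negative semidefinite,

$$0\ge\mathbf 1_B^\top A\,\mathbf 1_B=\sum_{y\in B}e^{x_y}\sum_{j\notin B}\lambda_{yj}(x).$$

All of these coefficients therefore vanish. So for each $y\in B$, the score $s_y$ is a nondecreasing function of $(\alpha-\mathbf e_y)\cdot x$.

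**Step 3: Removing the block.** The components indexed by $B$ depend only on the coordinates in $B$. By symmetry of $A$, the other components depend only on the coordinates outside $B$. Both statements also hold for every $s^t$.

In (3) for $s^t$, choose $x'$ to agree with $x$ on $B$. The terms indexed by $B$ cancel, and the remaining terms do not involve the coordinates in $B$. Replacing the components in $B$ by zero therefore gives another continuously differentiable $Z$-proper rule, with fewer nonconstant components.

By induction, every component of $s$ is a monotone function of one linear form, and so is both quasiconvex and quasiconcave. Lemma 4 gives (8). ∎
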